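# Autoregressions with independent innovations for normalized random measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized Ornstein-Uhlenbeck processes of Griffin (2007) satisfy a recursion $G_{t+1}=w_tG_t+(1-w_t)\epsilon_t$. With Dirichlet marginals, $(w_t,\epsilon_t)$ is independent of $G_t$ and $\epsilon_t$ has finitely many atoms. This paper asks which other marginals of these processes can be preserved by some recursion with both properties. For a non-atomic centring distribution, we give a necessary and sufficient condition for the existence of i.i.d. pairs $(w_t,\epsilon_t)$ with $0<w_t<1$ and a finite expected number of new atoms. The driving Lévy process must be compound Poisson. If it has rate $M$ and jumps $J$ whose density has a finite limit at the origin, the condition is that this limit is positive and $E[J^M]<\infty$. We also show that every normalized generalized gamma process, including the normalized inverse Gaussian process, is the stationary law of an i.i.d. recursion. Its innovations necessarily have infinitely many atoms.

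## 1 Introduction

A time-varying mixture model $f(y|t)=\int k(y|\theta)\,dG_t(\theta)$ needs a prior for the sequence of mixing distributions. Many such priors discount the present distribution and add new components,

$$G_{t+1}=w_tG_t+(1-w_t)\epsilon_t. \tag{1}$$

The model is simplest when the pairs $(w_t,\epsilon_t)$ are i.i.d. and independent of the starting value. The process is then Markov, its forecasts are linear and its autocorrelation is geometric.

Several recursions of this kind preserve the Dirichlet process. The equation of Sethuraman (1994), in which $\epsilon_t$ is a single atom, underlies the processes of Feigin and Tweedie (1989) and Griffin and Steel (2006). Favaro, Guglielmi and Walker (2012) and Hitczenko and Letac (2014) give versions with several atoms. Other known stationary laws are built from independent pieces at the outset. They include the prior of Hjort (2000), the regenerative laws of Gnedin and Pitman (2005) and, through a representation recalled in Section 2.3, Pitman-Yor processes with positive concentration.

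Normalized random measures (NRMs) are not built in this way. Their size-biased sticks are generally dependent; see Favaro, Lijoi and Prünster (2012) for the inverse Gaussian case. Independence of these sticks essentially characterizes the Pitman-Yor family (Pitman 1996; Gnedin *et al* 2009). Under mild conditions, so does the Markov property (Gil-Leyva *et al* 2026).

Griffin (2007) obtains (1) with NRM marginals by normalizing a measure-valued Ornstein-Uhlenbeck (OU) process. He observes that the Dirichlet case is exceptional in two ways: the weight does not depend on the current distribution, and the increment has finitely many atoms. Are these properties of the Dirichlet prior, or only of the OU construction?

We show that many other marginals admit a recursion with both properties, and we determine exactly which do so with a finite mean number of new atoms. For example, suppose that the driving process is compound Poisson with gamma jumps of shape $a$. Then an i.i.d. recursion exists if and only if $a\le1$, so the Dirichlet process ($a=1$) is the boundary case. We also construct i.i.d. recursions for both of Griffin's non-Dirichlet examples. The constructions borrow the splitting idea of Athreya and Ney (1978) and Nummelin (1978), which Lalley (1986) used to cut sequences with infinite memory into i.i.d. blocks. The extra requirement here is that what remains after a cut must have exactly the original law.

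Section 2 recalls the priors and Section 3 states the results. Section 4 describes the innovations, Section 5 gives examples and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Background

### 2.1 Normalized random measures

Throughout, $H$ is a non-atomic distribution on a Polish space. The function $W^+:(0,\infty)\to[0,\infty)$ is non-increasing, right-continuous and not identically zero, with $\int(1\wedge x)W^+(x)\,dx/x<\infty$.

Let $G^*=\sum x_i\delta_{\theta_i}$, where $(x_i,\theta_i)$ is a Poisson process with intensity $x^{-1}W^+(x)\,dx\,H(d\theta)$. Its total mass $T$ is positive and finite. We write $\mathrm{NRM}(W^+,H)$ for the law of $G^*/T$. Rescaling the argument of $W^+$ does not change this law.

### 2.2 The driving process

These laws are the marginals of the normalized OU processes, and $W^+$ is the tail mass function of the driving Lévy process (Barndorff-Nielsen and Shephard 2001; Griffin 2007, Section 2.2). Put

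$$M=W^+(0+)\in(0,\infty].$$

If $M<\infty$, the driving process is compound Poisson with rate $M$. We then write $W^+(x)=MS(x)$, where $S(x)=P(J>x)$ and $J>0$ is a typical jump.

#### Example 1: Gamma

Exponential jumps give $W^+(x)=Me^{-x}$ and the Dirichlet process $\mathrm{DP}(M,H)$.

#### Example 2: Generalized gamma

The normalized generalized gamma process has, after rescaling, $W^+(x)=\alpha x^{-\alpha}e^{-bx}$ with $0<\alpha<1$ and $b>0$. Here $M=\infty$. The processes that Griffin calls OUPY and OUNIG have tail mass functions of this form, the second with $\alpha=1/2$.

### 2.3 Two facts about Pitman-Yor processes

For a discrete measure $\mu$ let

$$L(\mu)=\lim_{x\to0}x^\alpha\,\#\{\text{atoms of }\mu\text{ larger than }x\}.$$

The normalized stable process, which is the case $b=0$ of Example 2, has $L(G)=T^{-\alpha}$. We use the following consequences of Pitman and Yor (1997, Propositions 14 and 22).

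* The Pitman-Yor process with parameters $(\alpha,\alpha)$ has density proportional to $L(G)$ with respect to the normalized stable process.
* It is the law of $\sum_nV_n\prod_{i<n}(1-V_i)P_n$, where the $V_n$ are $\mathrm{Be}(1,\alpha)$, the $P_n$ are normalized stable processes, and all are independent.

## 3 Autoregressive normalized random measures

**Definition 1** An *innovation* for a prior $\Pi$ is a random pair $(w,\epsilon)$, with $0<w<1$ and $\epsilon$ a probability measure, such that

$$wG+(1-w)\epsilon\sim\Pi\quad\text{when }G\sim\Pi\text{ is independent of }(w,\epsilon). \tag{2}$$

The prior is *autoregressive* if it has an innovation. The number of atoms of $\epsilon$ is denoted by $K$.

The variables $w$ and $\epsilon$ may depend on each other. The value $w=0$ is excluded because it would make every prior autoregressive. An atom of $w$ at 1, of mass less than one, can be removed by conditioning.

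The first result shows that no choice of innovation can change whether the increment has finitely many atoms.

**Theorem 1** Every innovation for $\mathrm{NRM}(W^+,H)$ has $K<\infty$ almost surely if $M<\infty$, and $K=\infty$ almost surely if $M=\infty$.

### 3.1 Finitely many new atoms

Let $M<\infty$ and let $J_1,J_2,\dots$ be independent copies of $J$. For a finite vector $p$ with positive entries, put $Y_p=\min_iJ_i/p_i$. The relevant condition is

$$U:=\sup_p\frac{E[Y_p^M]}{E[(Y_p\wedge1)^M]}<\infty, \tag{3}$$

where $p$ ranges over such vectors, of any length, with $\sum p_i=1$.

**Theorem 2** The prior $\mathrm{NRM}(W^+,H)$ has an innovation with $E[K]<\infty$ if and only if $M<\infty$, $E|\log J|<\infty$ and (3) holds. If $M<\infty$ and (3) fails, it has no innovation at all.

To interpret (3), suppose that $E|\log J|<\infty$. Given the weights $p$ of $G$, the total mass $T$ then has density proportional to $t^{M-1}\prod S(tp_i)$. So (3) says that no pattern of weights makes it nearly certain that $T$ is large. The patterns to check are essentially a single dominant atom and a large number of equal atoms.

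**Result 1** Condition (3) implies
$$E[J^M]<\infty\quad\text{and}\quad\liminf_{x\to0}P(J\le x)/x>0.$$
It is implied by
$$E[J^M]<\infty\quad\text{and}\quad\liminf_{x\to0}P(x<J\le2x)/x>0.$$

**Corollary 1** Suppose that $M<\infty$, that $E|\log J|<\infty$, and that near the origin $J$ has a density with a limit $f_0\in[0,\infty]$. Then $\mathrm{NRM}(W^+,H)$ is autoregressive if and only if $f_0>0$ and $E[J^M]<\infty$. In that case one can take $E[K]<\infty$.

The logarithmic moment is automatic when $f_0<\infty$, because the assumptions of Section 2.1 give $E\log^+J<\infty$.

### 3.2 Infinitely many new atoms

**Theorem 3** The normalized generalized gamma process is autoregressive for every $0<\alpha<1$ and $b>0$.

The conclusion can be lost when two generalized gamma measures are added before normalizing.

**Result 2** If $W^+(x)=(x^{-\alpha}+x^{-\beta})e^{-x}$ with $0<\alpha/2<\beta<\alpha<1$, then $\mathrm{NRM}(W^+,H)$ is not autoregressive.

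### 3.3 Continuous time

**Corollary 2** If $\mathrm{NRM}(W^+,H)$ is autoregressive, then for every $\lambda>0$ it is the marginal of a stationary Markov process with jumps of the form (1) and
$$E[G_{t+s}(B)\mid G_u,\,u\le t]=e^{-\lambda s}G_t(B)+(1-e^{-\lambda s})H(B).$$
For $0<H(B)<1$, the autocorrelation of $G_t(B)$ is exactly $e^{-\lambda s}$.

To see this, apply independent innovations at the times of a Poisson process of rate $\lambda/(1-E[w])$. Taking means in (2) gives $E[(1-w)\epsilon(B)]=(1-E[w])H(B)$. Each jump therefore multiplies the conditional mean of $G(B)-H(B)$ by $E[w]$.

## 4 Constructing the innovations

### 4.1 A renewal scheme

We start from a reference prior which is already made of i.i.d. blocks. Let $Z_1,Z_2,\dots$ be i.i.d., with $Z_n$ determining a pair $(w_n,\epsilon_n)$ such that $0<w_n<1$. Put

$$R_n=w_1\cdots w_n,\qquad \xi_n=\sum_{m\le n}R_{m-1}(1-w_m)\epsilon_m,\qquad G^{(0)}=\lim_n\xi_n .$$

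Let $G^{(n)}$ be formed in the same way from $Z_{n+1},Z_{n+2},\dots$, so that $G^{(0)}=\xi_n+R_nG^{(n)}$.

Suppose that the target $\Pi$ has density proportional to $h$ with respect to the law of $G^{(0)}$. Given finite non-negative variables $u_{m,n}=u_{n-m}(Z_{m+1},\dots,Z_n)$ for $0\le m<n$, define

$$d_n=u_{0,n}-\sum_{m=1}^{n-1}d_mu_{m,n}. \tag{4}$$

**Lemma 1** Suppose that

* (a) $d_n\ge0$ for all $n$, almost surely;
* (b) $\sum_{n\ge1}d_nh(G^{(n)})\le h(G^{(0)})$ almost surely;
* (c) $\liminf_nE[u_{0,n}]>0$.

Then $\sum E[d_n]=1$ and $\sum nE[d_n]<\infty$. Moreover,

$$\nu(\cdot)=\sum_{n\ge1}E\big[d_n\,\mathbf I\{(R_n,\ \xi_n/(1-R_n))\in\cdot\,\}\big] \tag{5}$$

is the law of an innovation for $\Pi$.

The proof shows that (b) is then an equality. The innovation is thus obtained by drawing the blocks from their law tilted by $h$, and cutting after block $n$ with probability $d_nh(G^{(n)})/h(G^{(0)})$.

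### 4.2 Compound Poisson driving processes

Assume the three conditions of Theorem 2. They are unaffected by rescaling $J$, so we may suppose that $\kappa_0=E[J^M;J\le1/2]>0$. Put $\sigma(dt)=Mt^{M-1}dt$.

The reference prior is $\mathrm{DP}(M,H)$. Its weights are $p_i=V_i\prod_{j<i}(1-V_j)$, where the $V_i$ are i.i.d. $\mathrm{Be}(1,M)$. Block $Z_n$ consists of $V_{2n-1}$, $V_{2n}$ and their two locations. The density of the target is proportional to

$$h(G)=\int_0^\infty\prod_iS(tp_i)\,\sigma(dt). \tag{6}$$

With $\kappa=\kappa_0/(1+2^MU)$ and $\chi_n=\mathbf I(V_{2n-1}\ge\frac12,\,V_{2n}\ge\frac12)$, take

$$u_{0,n}=\kappa\chi_n\int_0^{1/(1-p_1-\dots-p_{2n-1})}\ \prod_{i=1}^{2n-1}S(tp_i)\,\sigma(dt). \tag{7}$$

### 4.3 Generalized gamma marginals

The reference prior is the Pitman-Yor process of Section 2.3, with $Z_n=(V_n,P_n)$. The generalized gamma measure has density proportional to $e^{-bT}$ with respect to the stable one. Hence $h(G)=r_0(L(G))$, where

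$$r_0(y)=Q(y)/y,\qquad Q(y)=\exp\{-by^{-1/\alpha}\}.$$

Put $\ell_n=V_n^\alpha L(P_n)$, $a_n=(1-V_n)^\alpha$ and $\chi_n=\mathbf I(1\le\ell_n\le2)$. Let $1/\kappa=\sup_{y>0}(2+y)^2Q'(y)$, which is finite because $\alpha<1$. In this case it is easiest to compute the $d_n$ from

$$d_n=\kappa\chi_nr_{n-1}(1),\qquad r_n(y)=r_{n-1}(\ell_n+a_ny)-d_nr_0(y). \tag{8}$$

## 5 Examples

Table 1 applies Corollary 1 to some standard jump distributions.

| Distribution of $J$ | Autoregressive? |
|---|---|
| Exponential, or a finite mixture of exponentials | Yes |
| Uniform on $(0,1)$, or half-normal | Yes |
| Gamma or Weibull with shape $a$ | If and only if $a\le1$ |
| Log-normal, inverse Gaussian, or constant | No |
| $P(J>x)=(1+x)^{-a}$ | If and only if $a>M$ |

Table 1: Marginals generated by a compound Poisson driving process with rate $M$.

The second and fourth rows show that light tails alone decide nothing: uniform jumps allow an innovation and constant jumps do not. The last row shows that the answer can change with the rate $M$ while the jump distribution stays fixed.

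## 6 Discussion

Independent innovations with finitely many atoms are not special to the Dirichlet prior, and Theorem 2 identifies all OU marginals that have them with $E[K]<\infty$. Two cases of the wider existence problem are not settled here.

* If $M<\infty$ and (3) holds but $E|\log J|=\infty$, any innovation has $K<\infty$ and $E[K]=\infty$. We do not determine when one exists.
* If $M=\infty$, Theorem 3 and Result 2 show that both answers occur, but we have no general criterion.

The constants in Section 4 were chosen to simplify the proofs and may lead to long blocks. Shorter blocks, and methods of posterior simulation, would be needed for applied work.

## A Proofs

### A.1 Preliminaries

Write $k=W^+$ and $\Pi=\mathrm{NRM}(k,H)$. For a vector $p$ put $|p|=\sum p_i$ and $\varphi_p(t)=\prod_ik(tp_i)$.

For an innovation put $\eta=(1-w)\epsilon$. It is purely atomic by (2). Since $G$ is independent of $\eta$ and has no fixed atoms, the atoms of $\eta$ and $wG$ are almost surely disjoint.

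The masses of ordered $n$-tuples of distinct atoms of $G\sim\Pi$ have intensity $c_n(p)\prod dp_i/p_i$, where

$$c_n(p)=\frac1{1-|p|}\,E\,\varphi_p\Big(\frac T{1-|p|}\Big)\quad\text{for }|p|<1, \tag{9}$$

and $c_n=0$ otherwise. This follows from the multivariate Mecke equation (Last and Penrose 2017, Chapter 4) and the substitution $x_i=Tp_i/(1-|p|)$, whose Jacobian in logarithmic coordinates is $1/(1-|p|)$. For $\mathrm{DP}(M,H)$ it gives $c_n(p)=M^n(1-|p|)^{M-1}$.

Let $F(t)=P(T\le t)$, which is positive for all $t>0$ because there is no drift. The Mecke equation also gives the classical identity $tF'(t)=E[k(t-T);T<t]$ (see Sato and Yamazato 1978). So $F$ is absolutely continuous and, almost everywhere,

$$k(t)\le\frac{d\log F(t)}{d\log t}\le M. \tag{10}$$

Suppose that $M<\infty$, and let $\varphi$ be bounded and non-increasing with $\varphi(\infty)=0$. Then

$$E\varphi(T/s)\ge s^ME\varphi(T)\quad(0<s\le1),\qquad\quad \lim_{s\to0}\frac{E\varphi(T/s)}{F(s)}=\int\varphi\,d\sigma\in[0,\infty]. \tag{11}$$

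Indeed, $E\varphi(T/s)=\int F(sy)\,(-d\varphi)(y)$. By (10), $F(sy)\ge s^MF(y)$, and $F(sy)/F(s)$ tends to $y^M$ while bounded by $\max(1,y^M)$. The limit follows by dominated convergence if it is finite, and by Fatou's lemma otherwise.

### A.2 Proof of theorem 1

*The case $M<\infty$.* Let $N(\mu)$ count the atoms of $\mu$ with mass in $(\delta,2\delta]$. Fix $a\in(0,1)$ and $\delta\le a/8$, and put $n=\lfloor a/(4\delta)\rfloor\ge2$. Let

$$A=\int_{(\delta,2\delta]^{n-1}}E\varphi_p(T)\prod dp_i/p_i\in(0,\infty).$$

Any $n$ masses in $(\delta,2\delta]$ sum to at most $a/2$. So (9) and (11) give, for each fixed $w\ge a$,

$$E\binom{N(G)}n\le\frac{2M\log2}{n!}A,\qquad E\binom{N(wG)}{n-1}\ge\frac{(a/2)^M}{(n-1)!}A .$$

Now $\binom{N(\eta+wG)}n\ge N(\eta)\binom{N(wG)}{n-1}$. By (2) and independence,
$$E[N(\eta);w\ge a]\le\frac{2M\log2}{n}\,(2/a)^M.$$
Summing over dyadic intervals gives a constant $C_M$ such that

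$$E[\#\{\text{atoms of }\eta\text{ of mass}\le\delta\};\,w\ge a]\le C_M\,\delta\,a^{-M-1},\qquad\delta\le a/4. \tag{12}$$

Letting $a\to0$ shows that $K<\infty$ almost surely.

*An inequality valid for all $M$.* Suppose that $P(K=j)>0$ for some finite $j\ge1$. On this event let $x=(x_1,\dots,x_j)$ list the masses of $\eta$ in decreasing order, so that $w=1-|x|$. These are masses of distinct atoms of $\eta+wG\sim\Pi$. Their law on $\{K=j\}$ therefore has a density $\pi_j(x)$ with respect to $\prod dx_i/x_i$.

Appending $n$ distinct atoms of $wG$ shows that $\pi_j(x)c_n(q)\le c_{j+n}(x,wq)$ almost everywhere. Put $q=p/(1+s)$ with $|p|=1$ and $s>0$. By (9) and the monotonicity of $k$,

$$w\,\pi_j(x)\,E\varphi_p(T/s)\le E[\varphi_p(T/s)\,\varphi_{x/w}(T/s)]. \tag{13}$$

For almost every $x$, this holds for all $n$ and almost all $(p,s)$. The expectations are finite. This is clear if $M<\infty$. If $M=\infty$, then $k(t)=O(1/t)$ at the origin, while $F$ decays faster than any power by (10).

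Fix such an $x$ with $\gamma:=w\pi_j(x)>0$. Since $k(\infty)=0$, we can choose $C\ge1$ with $\varphi_{x/w}(C)\le\gamma/2$. Splitting the right side of (13) at $T=Cs$ gives

$$\tfrac\gamma2\,E\varphi_p(T/s)\le E[\varphi_p(T/s)\,\varphi_{x/w}(T/s);\,T\le Cs]. \tag{14}$$

*The case $M=\infty$.* Choose $p$, with entries so small that $\varphi_p(2C)>0$, for which (14) holds for almost all $s$. The left side of (14) is at least a positive constant times $F(2Cs)$.

Put $m=j+n$. The right side is at most a constant times
$$E[(Cs/T)^m;T\le Cs]\le\sum_{i\ge0}2^{(i+1)m}F(2^{-i}Cs).$$
By (10), this is at most $2^{m+1}F(Cs)$ once $k(Cs)\ge m+1$. But (10) also gives $F(Cs)/F(2Cs)\le2^{-k(2Cs)}\to0$ as $s\to0$. This contradicts (14), so $K=\infty$ almost surely. ∎

### A.3 Proof of theorem 2: necessity

If $E[K]<\infty$ then $M<\infty$ by Theorem 1. Assume from now on that $M<\infty$ and that an innovation exists.

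*Condition (3).* By Theorem 1, (14) applies. Bound $\varphi_{x/w}$ by $M^j$, divide by $F(s)$ and use (11). For almost every $p$ with $|p|=1$,

$$\int_0^\infty\varphi_p\,d\sigma\le\frac{2M^j}\gamma\int_0^C\varphi_p\,d\sigma\le\frac{2M^jC^M}\gamma\int_0^1\varphi_p\,d\sigma .$$

The constant does not depend on the length $n$ of $p$. Since $k$ has only countably many discontinuities, the inequality extends to every $p$, by Fatou's lemma on the left and dominated convergence on the right. As $\int_0^y\varphi_p\,d\sigma=M^nE[(Y_p\wedge y)^M]$, this is (3). It proves the last sentence of the theorem and, with $n=1$, that $E[J^M]<\infty$.

*A bound for all innovations.* Define $h(x)$ by (6) for any non-empty collection of masses $x$. Take $n=1$ in (13), bound $\varphi_p$ by $M$ on the right, and use (11). Every innovation then satisfies

$$\pi_j(x)\le\frac{h(x)}{E[J^M]}\,M^j(1-|x|)^{M-1}\quad\text{almost everywhere, for all }j. \tag{15}$$

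The factor $M^j(1-|x|)^{M-1}$ is the function $c_j$ of $\mathrm{DP}(M,H)$.

*The logarithmic moment.* Now assume $E[K]<\infty$. By (2), the mean number of atoms of $\eta$ larger than $y$ is $E\int_y^{y/w}c_1(p)\,dp/p$. Since $c_1(0+)=M$, Fatou's lemma gives $ME\log(1/w)\le E[K]$.

Let $z$ be the smallest mass of $\eta$. Taking $a=\delta^{1/(M+2)}$ in (12) gives, for small $\delta$,
$$P(z\le\delta)\le P(w<\delta^{1/(M+2)})+C_M\delta^{1/(M+2)}.$$
Hence $E\log(1/z)<\infty$.

Form $R_n$ and $\xi_n$ as in Section 4.1 from independent copies of the innovation. Iterating (2) shows that $\xi_n\uparrow G^{(0)}\sim\Pi$. For $a\in(0,1)$ let $\tau=\min\{n:R_n\le a\}$. By the strong Markov property, $(R_\tau,\xi_\tau/(1-R_\tau))$ is again an innovation.

Let $E_a$ be the event that every atom of $\xi_\tau$ has mass at least $\delta a$. The expected number of $n$ with $\log R_n$ in a unit interval is bounded by some $C'$, uniformly in the interval. With $z$ independent of the $R_n$,

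$$P(E_a^c)\le\sum_{n\ge0}P(R_n>a,\ R_nz<\delta a)\le C'\sum_{i\ge0}P(z<\delta e^{-i}).$$

We can therefore fix $\delta\in(0,1)$ so that $P(E_a)\ge1/2$ for all $a$.

In a $\mathrm{DP}(M,H)$, consider the sets of atoms whose members all have mass at least $\delta a$ and whose complement has mass at most $a$. Such a set is determined by the atoms of mass at least $\delta a$ that it omits. These lie in $[\delta a,a]$ and have total mass at most $a$. For $a\le1/2$, the expected number of such sets is therefore at most
$$\sum_{i\ge0}2(M\log(1/\delta))^i/i!=2\delta^{-M}.$$
Applying (15) to $\xi_\tau$ gives, for every $\zeta>0$,

$$P(E_a,\ h(\xi_\tau)\le\zeta)\le2\zeta\delta^{-M}/E[J^M].$$

Suppose that $E|\log J|=\infty$, so that $\int_0^1(1-S(x))\,dx/x=\infty$. Then the masses $x_i$ of $G^*$ almost surely satisfy $\sum_i(1-S(tx_i))=\infty$ for every $t>0$. Thus $h(G^{(0)})=0$ almost surely. Since $E[J^M]<\infty$, dominated convergence gives $h(\xi_\tau)\to0$ as $a\to0$. For small $\zeta$, the last display now contradicts $P(E_a)\ge1/2$. ∎

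### A.4 Proof of lemma 1

Put $f_n=E[d_n]$, $v_n=E[u_{0,n}]$ and $v_0=1$. The variable $d_n$ depends only on $Z_1,\dots,Z_n$. Taking expectations in (b) therefore gives $\sum f_n\le1$, and (4) gives $v_n=\sum_{m=1}^nf_mv_{n-m}$.

A renewal sequence tends to zero if its waiting time is defective or has infinite mean (Feller 1968, Chapter XIII). By (c), $\sum f_n=1$ and $\sum nf_n<\infty$.

The two sides of (b) now have the same finite mean, so they are almost surely equal. Normalize $h$ to have mean one. For bounded measurable $\Phi$,

$$\iint\Phi(wG+(1-w)\epsilon)\,\Pi(dG)\,\nu(dw,d\epsilon)=\sum_nE[d_nh(G^{(n)})\Phi(G^{(0)})]=E[h(G^{(0)})\Phi(G^{(0)})].$$

The right side is $\int\Phi\,d\Pi$, which proves (2). ∎

### A.5 Proof of theorem 2: sufficiency

*The density.* Since $E|\log J|<\infty$, we have $\int|S(x)-e^{-x}|\,dx/x<\infty$. By the likelihood ratio formula for Poisson processes, $G^*$ has density proportional to $\prod_iS(x_i)e^{x_i}$ with respect to the gamma measure. The total mass of the gamma measure is $\mathrm{Ga}(M,1)$ and is independent of its normalization. Integrating it out gives (6).

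*A cone of functions.* For bounded measurable $g$ on $(0,\infty)$, of either sign, put $I_g(x)=\int_0^xg\,d\sigma$. When $g$ is integrable, put $\sigma(g)=I_g(\infty)$. Let $\mathcal C$ consist of those $g$ with

$$I_g(x)\ge x^M\max\{g(x),0\}\quad\text{for all }x>0.$$

For $g\in\mathcal C$, differentiation shows that $I_g(x)/x^M$ is non-increasing. The class $\mathcal C$ contains the bounded non-negative non-increasing functions and is closed under dilations.

If $\varphi(t)=P(Y>t)$ for a positive variable $Y$, then

$$I_{\varphi g}(x)=E\,I_g(Y\wedge x)=\varphi(x)I_g(x)+E[I_g(Y);Y\le x]. \tag{16}$$

So $\mathcal C$ is preserved by the operators
$$D_vg(t)=S(vt)\,g((1-v)t),\qquad 0<v<1.$$
Let $\mathcal C_1$ be the set of functions $D_{v_1}\cdots D_{v_n}g$ with $g\in\mathcal C$ and at least one $v_i\ge1/2$. It lies in $\mathcal C$ and is preserved by every $D_v$. Its members are integrable because $E[J^M]<\infty$. We need two facts.

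**(i)** If $g\in\mathcal C_1$, then $0\le\sigma(g)\le(1+2^MU)I_g(1)$.

We can write $g(t)=P(Y_p>t)f(t)$ with $f\in\mathcal C$ and $1/2\le|p|\le1$. Applying (3) to $p/|p|$ gives $E[Y_p^M]\le2^MU\,E[(Y_p\wedge1)^M]$. By (16) and the monotonicity of $I_f(x)/x^M$,

$$0\le\sigma(g)=E\,I_f(Y_p)\le E\,I_f(Y_p\wedge1)+I_f(1)E[Y_p^M]\le(1+2^MU)\,E\,I_f(Y_p\wedge1).$$

The last expectation is $I_g(1)$.

**(ii)** If $g\in\mathcal C$, $v\ge1/2$ and $0\le c\le\kappa_0I_g(1)$, then $D_vg-c\mathbf I_{(0,1]}\in\mathcal C$.

Put $f=D_vg$ and $\tilde g(t)=g((1-v)t)$. For $y\le1$ we have $I_{\tilde g}(y)\ge y^MI_g(1)$. The variable $Y=J/v$ satisfies $E[Y^M;Y\le1]\ge\kappa_0$. Hence (16) gives

$$I_f(x)\ge x^M\max\{f(x),0\}+c\qquad(x\ge1).$$

For $x>1$ this is the required inequality. For $x\le1$ we have
$$I_f(x)/x^M\ge\max\{f(x),I_f(1)\}\ge\max\{f(x),c\},$$
and subtracting $c$ gives the required inequality.

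*Conditions (a) and (b).* Define

$$B_n=D_{V_{2n-1}}D_{V_{2n}},\qquad\psi_n=\kappa\chi_nD_{V_{2n-1}}\mathbf I_{(0,1]},\qquad\tilde B_ng=B_ng-\sigma(g)\psi_n .$$

Then $\psi_n\in\mathcal C_1$, and (7) says that $u_{m,n}=\sigma(B_{m+1}\cdots B_{n-1}\psi_n)$.

Each $\tilde B_n$ preserves $\mathcal C_1$. This is clear when $\chi_n=0$. When $\chi_n=1$ it follows from (i) and (ii), since
$$\tilde B_ng=D_{V_{2n-1}}\big(D_{V_{2n}}g-\kappa\sigma(g)\mathbf I_{(0,1]}\big).$$
Hence $d_n':=\sigma(\tilde B_1\cdots\tilde B_{n-1}\psi_n)\ge0$. Telescoping the products gives

$$\sigma(B_1\cdots B_ng)=\sigma(\tilde B_1\cdots\tilde B_ng)+\sum_{m=1}^nd_m'\,\sigma(B_{m+1}\cdots B_ng). \tag{17}$$

Taking $g=\psi_{n+1}$ shows that the $d_n'$ satisfy (4). So $d_n=d_n'$ and (a) holds.

Next let $g_n(t)$ be the product of $S(tp)$ over the masses $p$ of $G^{(n)}$. Then $g_n\in\mathcal C$, $g_{n-1}=B_ng_n$ and $\sigma(g_n)=h(G^{(n)})$. Almost surely infinitely many $V_i$ exceed $1/2$, so $g_n\in\mathcal C_1$. Taking $g=g_n$ in (17) and discarding the non-negative first term on the right proves (b).

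*Condition (c).* By (7), $u_{0,n}\ge\kappa\chi_nI_{g_0}(1)$. The $\chi_n$ are i.i.d. with mean $4^{-M}$. Approximating $I_{g_0}(1)$ in $L^1$ by functions of finitely many blocks gives
$$E[\chi_nI_{g_0}(1)]\to4^{-M}E[I_{g_0}(1)].$$
The limit is positive by (i), since $E[h(G^{(0)})]>0$.

Lemma 1 now gives an innovation with $E[K]=2\sum nE[d_n]<\infty$. ∎

### A.6 Proof of theorem 3

We show by induction that the smooth function $q_n(y)=yr_n(y)$ is non-decreasing with $q_n(0+)=0$. This holds for $q_0=Q$. By (8),

$$q_n(y)=\frac y{\ell_n+a_ny}\,q_{n-1}(\ell_n+a_ny)-d_nQ(y).$$

So $q_n(0+)=0$ and

$$q_n'(y)\ge\frac{\ell_n}{(\ell_n+a_ny)^2}\,q_{n-1}(\ell_n)-d_nQ'(y).$$

If $\chi_n=0$, then $d_n=0$ and the right side is non-negative. If $\chi_n=1$, it is at least $q_{n-1}(1)\{(2+y)^{-2}-\kappa Q'(y)\}\ge0$. This completes the induction. In particular $r_n\ge0$ and $d_n\ge0$, which is (a).

Put $A_n(y)=\ell_n+a_ny$ and $A_{m,n}=A_{m+1}\circ\cdots\circ A_n$, with $A_{n,n}$ the identity. Unrolling (8) gives

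$$r_n(y)=r_0(A_{0,n}(y))-\sum_{m=1}^nd_mr_0(A_{m,n}(y)).$$

Taking $y=1$ shows that (4) holds with $u_{m,n}=\kappa\chi_nr_0(A_{m,n-1}(1))$.

The functional $L$ is additive over measures with disjoint atoms and is homogeneous of degree $\alpha$. So $L_n=L(G^{(n)})$ satisfies $L_m=A_{m,n}(L_n)$. Taking $y=L_n$ above proves (b).

Finally, $A_{0,n}(1)-L_0=a_1\cdots a_n(1-L_n)\to0$ in probability, because the $L_n$ are identically distributed. The function $r_0$ is bounded, continuous and positive. Also $P(\chi_1=1)>0$, since a positive stable variable has full support on $(0,\infty)$. Hence
$$E[u_{0,n}]\to\kappa P(\chi_1=1)E[r_0(L_0)]>0.$$
This is (c), and Lemma 1 applies. ∎

### A.7 Proof of result 1

Suppose that (3) holds, so that $E[Y_p^M]\le U$ whenever $|p|=1$. A single entry gives $E[J^M]\le U$. With $n$ equal entries and $t_0=(2U)^{1/M}$, Markov's inequality gives $S(t_0/n)^n\le1/2$. So $P(J\le t_0/n)\ge1/(2n)$ for every $n$, which proves the first statement.

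For the second, choose $x_0\le1$ and $c>0$ such that $S(x_0)>0$ and $S(2y)\le e^{-cy}S(y)$ for $y\le x_0$. Put

$$\omega(x)=\min\{e^{-c\min(x/2,\,x_0)},\ S(x)/S(x_0)\}.$$

Let $t\ge2x_0$ and $p_i\le1$. The number $y=\min(tp_i/2,x_0)$ satisfies $x_0p_i\le y$ and $2y\le tp_i$. Hence $S(tp_i)\le S(x_0p_i)\,\omega(tp_i)$. It follows that

$$E[Y_p^M]\le E[(Y_p\wedge2)^M]+P(Y_p>x_0)\int\prod_i\omega(tp_i)\,\sigma(dt).$$

Both $E[(Y_p\wedge2)^M]$ and $P(Y_p>x_0)$ are at most constant multiples of $E[(Y_p\wedge1)^M]$. It remains to bound the integral uniformly over $|p|=1$.

Since $E[J^M]<\infty$, the function $\omega$ is $\sigma$-integrable and is $O(x^{-M})$ at infinity. Together with the first term in its definition, this gives $\omega(x)\le(1+x)^{-\gamma}$ for some $\gamma>0$. Put $\delta=\gamma/(M+1)$.

If some $p_i\ge\delta$, the integral is at most $\delta^{-M}\int\omega\,d\sigma$. Otherwise concavity gives $\log(1+tp_i)\ge(p_i/\delta)\log(1+t\delta)$ for every $i$. The integrand is then at most $(1+t\delta)^{-M-1}$, which is $\sigma$-integrable. ∎

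### A.8 Proof of result 2

The number of atoms of $G^*$ larger than $x$ is a unit Poisson process evaluated at $x^{-\alpha}/\alpha+x^{-\beta}/\beta+O(1)$. Since $\beta>\alpha/2$, its fluctuations are almost surely $o(x^{-\beta})$ as $x\to0$. The number of atoms of $wG$ larger than $x$ is therefore

$$s^\alpha x^{-\alpha}/\alpha+s^\beta x^{-\beta}/\beta+o(x^{-\beta}),\qquad s=w/T .$$

In particular, $T$ is a function of $G$.

Suppose that (2) holds. Then $\eta+wG$ has an expansion of the same form, with $s$ replaced by a variable $s'$ distributed as $1/T$. By subtraction, $\eta$ has an expansion with coefficients $A=s'^\alpha-s^\alpha\ge0$ and $B=s'^\beta-s^\beta$. These are functions of $\eta$ alone, and

$$(A+s^\alpha)^{\beta/\alpha}-s^\beta=B .$$

Given $\eta$, the variable $s$ has a continuous distribution. If $A>0$, the left side is strictly decreasing in $s$, so the equation holds with conditional probability zero. Hence $A=0$ almost surely, and $s'=w/T<1/T$. This is impossible, because $s'$ and $1/T$ have the same distribution. ∎
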